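\documentclass{llncs}
\usepackage{fullpage}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\OPT}{\mathit{OPT}}
\newcommand{\LB}{\mathit{LB}}
\newcommand{\IMM}{\mbox{\sf IMM}}
\newcommand{\IMMPRR}{\mbox{\sf IMM-PRR}}
\newcommand{\IMMVSN}{\mbox{\sf IMM-VSN}}
\newcommand{\Race}{\mbox{\sf RIS-Race}}
\newcommand{\JGreedy}{\mbox{\sf J-Greedy}}

\title{A Short Proof for Scalable Lattice Influence Maximization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Lattice influence maximization (LIM) asks how to divide a budget among $d$ marketing strategies so that
the users they convert, together with the cascade those users start, are as numerous as possible in expectation.
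Chen, Wu and Yu gave two algorithms, {\IMMPRR} and {\IMMVSN}, for a $1-1/e-\varepsilon$ approximation
when strategies act independently.
Their proofs rely on the full analysis of the {\IMM} algorithm and on a later repair of it.
We obtain the same ratio, the same success probability and both running time bounds from one simpler
algorithm with a short, self-contained proof.
The proof compares each poor solution directly with the optimum in a gambler's ruin argument,
and it needs no estimate of any influence spread.
Separately, we give a short proof for {\IMMPRR} with its original constants,
and we show that {\IMMVSN} as stated can miss its ratio when the budget is large compared with $d$.
Our algorithm attains the claimed guarantee in that range as well.
\end{abstract}

\keywords{influence maximization, lattice influence maximization, reverse influence sampling, gambler's ruin}

\section{Introduction}

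In influence maximization, one picks a few seed users in a social network so that the cascade they start is
large in expectation~\cite{KKT15}.
A marketer usually cannot pick seeds directly.
She spends money on strategies such as discounts or events, and each user becomes a seed with a probability
that depends on the spending.
This model is also due to Kempe et al.~\cite{KKT15}.
When money comes in discrete units, the problem is called {\em lattice influence maximization (LIM)}.

Chen, Wu and Yu~\cite{CWY18} brought reverse influence sampling (RIS)~\cite{BBCL14} to LIM.
Their main result, Theorems~1 and~3 of~\cite{CWY18}, concerns strategies that act independently.
It states that a $(1-1/e-\varepsilon)$-approximate solution can be found with high probability,
in expected time nearly linear in the input size for fixed budget and accuracy.

The proof in~\cite{CWY18} first brings LIM within the scope of the {\IMM} algorithm~\cite{TSX15},
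through either a DR-submodular estimator or a reduction to an augmented graph.
It then refers to the analysis of {\IMM}, which has three parts.
A fixed number of samples, inversely proportional to the optimum, gives accurate estimates.
A preliminary phase finds a valid lower bound on the optimum.
That bound is also large enough to keep the expected running time small.
Finally, the number of samples is in fact random, which calls for the repair in~\cite{Chen18}.

In this paper we show that these steps can be avoided.
We keep sampling until a greedy solution covers a prescribed number of samples.
The greedy solution always covers about a $1-1/e$ fraction of what the optimum covers, or more.
A poor solution gains coverage at a slower rate than that, so it is unlikely ever to be level with this
benchmark once its own coverage is large.
This is a gambler's ruin estimate.
It takes a few lines, it holds at all times at once, and the value of the optimum does not appear in it.
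The running time follows from Wald's identity.

In summary, our contributions are the following.
(a) We prove the approximation guarantee and both time bounds of~\cite{CWY18} for a single algorithm,
{\Race}, quoting only two textbook facts from probability (Section~\ref{sec:alg}).
(b) Since the theorems of~\cite{CWY18} name specific algorithms, we also treat those algorithms themselves.
We prove the guarantee of {\IMMPRR} with its constants unchanged (Appendix~\ref{app:prr}),
and we give an instance on which {\IMMVSN} as stated fails (Appendix~\ref{app:vsn}).
The proof of (a) does not use the appendices.

\subsection{Related Work}

RIS is due to Borgs et al.~\cite{BBCL14} and was refined in~\cite{TXS14,TSX15,NTD16,TTXY18}.
We take from~\cite{BBCL14} the idea of measuring a collection of samples by the work spent on it,
and from~\cite{TXS14} the bound on the expected work per sample.
Sampling until a count reaches a threshold is the stopping rule of Dagum et al.~\cite{DKLR00}.
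Nguyen et al.~\cite{NDT16,NTD16} apply such rules to the coverage of the greedy seed set,
and theirs is the closest precedent for our outer loop.
These analyses go through the concentration of estimated spreads, which our direct comparison replaces.
The supermartingale we use for it is of the classical kind found in gambler's ruin and in sequential
testing~\cite{Wald47}; see Howard et al.~\cite{HRMS20} for a general account.

Our greedy procedure also has known parts.
Choosing by gain per unit cost goes back to Wolsey~\cite{Wolsey82} and Khuller et al.~\cite{KMN99}.
Raising a lattice coordinate by many units in one step appears in work on budget
allocation~\cite{AGT12,SKIK14}.
Our random marks are random thresholds as in~\cite{KKT15}, and they encode the same random choice as the
virtual strategy nodes of~\cite{CWY18}.

Among later studies, Chen et al.~\cite{CZZ19} treat continuous strategies and again follow the proof of {\IMM}.
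For the classical seed set problem, Seddighin~\cite{Seddighin26} and Zhang~\cite{Zhang26} recently removed
the budget factor from the running time, with an $\varepsilon^{-3}$ dependence on the accuracy
in~\cite{Zhang26}.
Our aim here is a simpler proof of the $\varepsilon^{-2}$ bounds for LIM.

\section{Model and Problem Definition}

Let $G=(V,E)$ be a directed graph with $n$ nodes and $m$ edges.
In the {\em triggering model}~\cite{KKT15}, each node $v$ independently draws a set $T_v$ of in-neighbors
from a given distribution, and the edges from $T_v$ to $v$ are called {\em live}.
A seed set $S$ activates the nodes it reaches along live edges, including $S$ itself.
The expected number of these nodes is $\sigma(S)$.

There are $d$ strategies and a budget $k$ that is spent in units of size $\delta$.
We count in these units, so the budget is the integer $K=k\delta^{-1}$.
A {\em mix} is a vector $\vx\in\{0,\ldots,K\}^d$, and it is {\em feasible} if $|\vx|=\sum_j x_j\le K$.
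We write $\ve_j$ for the $j$-th unit vector.

Under {\em independent strategy activation}, each node $v$ is exposed to a set $S_v\subseteq[d]$ of strategies.
For each $j\in S_v$ there is a nondecreasing concave function $q_{v,j}$ with values in $[0,1]$ and $q_{v,j}(0)=0$.
The mix $\vx$ makes each node $v$ a seed, independently of the others, with probability
\[
h_v(\vx)=1-\prod_{j\in S_v}\bigl(1-q_{v,j}(x_j)\bigr).
\]
The {\em influence spread} $g(\vx)$ is the expectation of $\sigma(S)$ over this random seed set $S$.

\begin{definition}[Lattice Influence Maximization]
The LIM problem asks for a feasible mix $\vx^*$ that maximizes $g$.
We write $\OPT=g(\vx^*)$, and we call a feasible mix $\vx$ {\em $\alpha$-approximate} if $g(\vx)\ge\alpha\cdot\OPT$.
\end{definition}

As in~\cite{CWY18}, evaluating $q_{v,j}$ takes constant time, drawing $T_v$ takes time linear in the
in-degree $\deg(v)$, and
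\[
M=\min(K\ln d,\; d\ln K).
\]
Fix an accuracy $\varepsilon\in(0,1)$ and a confidence parameter $\ell>0$.

We set aside the degenerate cases.
Strategies that reach no node, and isolated nodes with $S_v=\emptyset$, play no role, so we assume there are none.
Thus $d\le\sum_v|S_v|$ and $n\le 2m+\sum_v|S_v|$.
The problem is trivial if $d=1$ or if every $q_{v,j}(K)$ is zero, so we assume $d\ge2$ and $\OPT>0$.
If $K=1$, then $\log K$ is to be read as $\log 2$ throughout.
The number of feasible mixes is then at most $\min((d+1)^K,(K+1)^d)\le e^{2M}$.

We quote two standard facts (see, e.g.,~\cite{Durrett19}).
{\em Ville's inequality} says that a nonnegative supermartingale with $Z_0=1$ satisfies
$\Pr\{\exists t: Z_t\ge z\}\le 1/z$ for every $z>0$.
{\em Wald's identity} says that if $\xi_1,\xi_2,\ldots$ are i.i.d., $\tau$ is an almost surely finite
stopping time for them, and $c$ is a nonnegative function, then
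$\E[\sum_{i\le\tau}c(\xi_i)]=\E[\tau]\cdot\E[c(\xi_1)]$.

\section{A Scalable Algorithm for LIM}
\label{sec:alg}

\subsection{Marked Reverse Reachable Sets and Their Properties}

\begin{definition}[Marked Reverse Reachable Set]
Draw the live edges and a uniformly random root in $V$.
The {\em reverse reachable (RR) set} $R$ consists of the nodes that reach the root along live edges.
A {\em marked RR set}, or {\em sample}, is an RR set $R$ together with independent uniform marks
$U_{v,j}\in(0,1]$ for $v\in R$ and $j\in S_v$.
A mix $\vx$ {\em covers} the sample if $U_{v,j}\le q_{v,j}(x_j)$ for at least one such pair $(v,j)$.
\end{definition}

\begin{lemma}\label{lem:sample}
A node $v$ lies in $R$ with probability $\sigma(\{v\})/n$, and a mix $\vx$ covers a sample with
probability $g(\vx)/n$.
Moreover, $g$ is concave in each coordinate.
\end{lemma}
\begin{proof}
A set $S$ meets $R$ exactly when it activates the root, which has probability $\sigma(S)/n$.
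This gives the first claim.
Now draw marks for all of $V$.
The nodes $v$ having $U_{v,j}\le q_{v,j}(x_j)$ for some $j$ form a set that is distributed as the seed set
of $\vx$ and is independent of $R$.
This gives the second claim.
Conditioning on $R$, we get
\begin{equation}\label{eq:product}
\frac{g(\vx)}{n}=1-\E\Bigl[\,\prod_{j\in[d]}P_{R,j}(x_j)\Bigr],
\qquad\text{where}\quad
P_{R,j}(i)=\prod_{v\in R:\,j\in S_v}\bigl(1-q_{v,j}(i)\bigr).
\end{equation}
A product of two nonnegative, nonincreasing, convex sequences is another such sequence, because
$a_ib_i-a_{i+1}b_{i+1}=(a_i-a_{i+1})b_i+a_{i+1}(b_i-b_{i+1})$ is nonnegative and nonincreasing in $i$.
So every $P_{R,j}$ has these three properties, and the last claim follows.
\qed
\end{proof}

Give each node $v$ the {\em cost} $c_v=1+\deg(v)+|S_v|\log_2K$, and let the cost of a sample be
$c(R)=\sum_{v\in R}c_v$.
No sample costs more than
\[
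W=\sum_{v\in V}c_v=O\Bigl(m+\log K\sum_{v\in V}|S_v|\Bigr).
\]

\subsection{Algorithm {\Race}}

\noindent{\bf General Structure.\ \ }
Algorithm~\ref{alg:race} doubles the work spent on sampling until the greedy procedure reports a coverage of
at least $\Lambda$.
Samples are kept from one round to the next.
We write $F(\vy)$ for the number of current samples that $\vy$ covers.

\begin{algorithm}[t]
\caption{\Race}\label{alg:race}
\begin{algorithmic}[1]
\STATE $\Lambda=5(4M+\ell\ln n)/\varepsilon^2$
\FOR{$B=\Lambda W,\ 2\Lambda W,\ 4\Lambda W,\ \ldots$}
  \STATE draw further independent samples until the total cost of all samples is at least $B$
  \STATE $(\vx,\Phi)=\JGreedy(F)$
  \STATE {\bf if} $\Phi\ge\Lambda$ {\bf then return} $\vx$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[t]
\caption{$\JGreedy(F)$: greedy with jumps}\label{alg:greedy}
\begin{algorithmic}[1]
\STATE $\vy=\mathbf{0}$
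\LOOP
  \STATE among all $\vz=\vy+(i-y_j)\ve_j$ with $j\in[d]$, $i\in L$ and $i>y_j$,
         choose one with the largest slope $s=(F(\vz)-F(\vy))/(i-y_j)$
  \STATE {\bf if} $|\vz|\ge K$ {\bf then return} $\vx=\vy+(K-|\vy|)\ve_j$ and $\Phi=F(\vy)+(K-|\vy|)s$
  \STATE $\vy=\vz$
\ENDLOOP
\end{algorithmic}
\end{algorithm}

\vspace{2mm}
\noindent{\bf Greedy Selection.\ \ }
Define the set of {\em levels}
\[
L=\bigl\{\min\bigl(K,\lfloor(1+\varepsilon)^i\rfloor\bigr): i=0,1,2,\ldots\bigr\}.
\]
It contains $K$ and has $O(\varepsilon^{-1}\log K)$ elements.
For every integer $a\in[K]$ there is a level between $a$ and $(1+\varepsilon)a$, given by the first power
of $1+\varepsilon$ that is at least $a$.
In each step, {\JGreedy} (Algorithm~\ref{alg:greedy}) lets one coordinate jump to a higher level.
The last jump is cut short at the budget, and its gain is counted pro rata in the reported coverage $\Phi$.
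Let
\[
r=1-(1+\varepsilon)/e>1/4 .
\]

\begin{lemma}\label{lem:greedy}
On every collection of samples, {\JGreedy} reports $\Phi\ge rF(\vx^*)$.
\end{lemma}
\begin{proof}
Round each nonzero coordinate of $\vx^*$ up to the nearest level, obtaining $\bar\vx$ with
$|\bar\vx|\le(1+\varepsilon)K$.
Consider a step that starts at $\vy$ and has slope $s$.
A sample covered by $\vx^*$ but not by $\vy$ is covered by $\bar x_j\ve_j$ for some $j$ with $\bar x_j>y_j$.
The jump of coordinate $j$ to $\bar x_j$ was available, so it covers at most $s\bar x_j$ new samples.
Summing over $j$ gives
\[
F(\vx^*)-F(\vy)\le(1+\varepsilon)Ks .
\]
Let $\phi$ be the piecewise linear function that joins $(|\vy|,F(\vy))$ to $(|\vz|,F(\vz))$ for every step.
It is nondecreasing, with $\phi(0)=0$ and $\phi(K)=\Phi$, and on every piece it satisfies
$F(\vx^*)-\phi\le(1+\varepsilon)K\phi'$.
Hence $(F(\vx^*)-\phi(u))\,e^{u/((1+\varepsilon)K)}$ is nonincreasing in $u$, and
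\[
F(\vx^*)-\Phi\;\le\; e^{-1/(1+\varepsilon)}F(\vx^*)\;\le\;\frac{1+\varepsilon}{e}\,F(\vx^*).
\]
The last inequality is $e^{w}\ge ew$ at $w=1/(1+\varepsilon)$.
\qed
\end{proof}

\begin{lemma}\label{lem:time}
The round of {\Race} with parameter $B$ takes $O(B)$ time.
\end{lemma}
\begin{proof}
The samples have total cost less than $B+W\le 2B$.
Generate each one by a reverse graph search, and for each mark find by binary search the least level $i$
with $U_{v,j}\le q_{v,j}(i)$, if there is one.
For each strategy $j$ keep the least such $i$ over $v\in R$, and list the sample in cell $(j,i)$ of a
$d\times|L|$ table.
This takes $O(c(R))$ time per sample.

Each cell keeps a count of its samples that $\vy$ does not cover.
The gains $F(\vz)-F(\vy)$ are then prefix sums of the rows, so one scan of the table finds the best jump.
After a jump, we go through the cells that the coordinate has passed or reached, and we remove each newly
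covered sample from all its counts.
Each cell and each sample is handled in this way at most once, so the updates take $O(B)$ time beyond the scans.
There are at most $\min(K,d|L|)=O(M/\varepsilon)$ jumps, and the table has $d|L|=O(W/\varepsilon)$ cells.
The scans therefore take $O(MW/\varepsilon^2)=O(B)$ time.
\qed
\end{proof}

\noindent{\bf The Race.\ \ }
The next lemma is the only tail bound we need.
It says that the slower of two runners is unlikely ever to be level or ahead after running a distance $\Lambda$.
The bound depends only on the ratio of their speeds, and $X_i$ and $Y_i$ may be dependent.

\begin{lemma}\label{lem:race}
Let $(X_i,Y_i)_{i\ge1}$ be i.i.d.\ pairs in $[0,1]^2$ with $\E[X_i]\le(1-\varepsilon)\E[Y_i]$. Then
\[
\Pr\Bigl\{\exists t:\ \sum_{i\le t}X_i\ge\max\Bigl(\Lambda,\sum_{i\le t}Y_i\Bigr)\Bigr\}
\le e^{-\varepsilon^2\Lambda/5}.
\]
\end{lemma}
\begin{proof}
Let $a=\varepsilon/2$ and $b=(1-\varepsilon)a$.
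By convexity, $z^u\le1+(z-1)u$ for $z>0$ and $u\in[0,1]$. Hence
\[
\E\bigl[(1+a)^{X_i}(1-b)^{Y_i}\bigr]\le\E\bigl[(1+aX_i)(1-bY_i)\bigr]\le1+a\E[X_i]-b\E[Y_i]\le1,
\]
so $Z_t=\prod_{i\le t}(1+a)^{X_i}(1-b)^{Y_i}$ is a nonnegative supermartingale with $Z_0=1$.
Also
\[
(1+a)(1-b)\ge1+\varepsilon a-a^2=1+\varepsilon^2/4\ge e^{\varepsilon^2/5}.
\]
At a time $t$ as in the statement,
$Z_t\ge((1+a)(1-b))^{\sum_{i\le t}X_i}\ge e^{\varepsilon^2\Lambda/5}$.
Ville's inequality completes the proof.
\qed
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Assume independent strategy activation.
With probability at least $1-1/n^\ell$, the mix returned by {\Race} is $(1-1/e-\varepsilon)$-approximate.
If $\OPT\ge\max_v\sigma(\{v\})$, then the expected running time is
\begin{equation}\label{eq:vsn}
O\Bigl((M+\ell\log n)\Bigl(m+\log K\sum_{v\in V}|S_v|\Bigr)\big/\varepsilon^2\Bigr),
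\end{equation}
and hence also
\begin{equation}\label{eq:prr}
O\Bigl(K\bigl(\max_{v\in V}|S_v|\bigr)(M+\ell\log n)(n+m)\big/\varepsilon^2\Bigr).
\end{equation}
\end{theorem}
\begin{proof}
View the algorithm as reading longer and longer prefixes of one infinite i.i.d.\ sequence of samples.

{\em Approximation.}
Call $(\vy,\vz)$ an {\em ending} if $|\vy|<K\le|\vz|$ and $\vz$ arises from $\vy$ by raising one
coordinate $j$ to a level.
Every run of {\JGreedy} finishes with an ending.
An ending is determined by the two feasible mixes $\vy$ and $z_j\ve_j$, so there are at most $e^{4M}$ of them.
With $\kappa=(K-|\vy|)/(|\vz|-|\vy|)\in(0,1]$, the ending produces
\[
\vx=(1-\kappa)\vy+\kappa\vz
\qquad\text{and}\qquad
\Phi=(1-\kappa)F(\vy)+\kappa F(\vz).
\]

Fix an ending with $g(\vx)<(1-\varepsilon)r\cdot\OPT$, and let
\[
X_i=(1-\kappa)\,\I\{\vy\text{ covers sample }i\}+\kappa\,\I\{\vz\text{ covers sample }i\},
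\qquad
Y_i=r\,\I\{\vx^*\text{ covers sample }i\},
\]
where $\I$ denotes an indicator.
Since $\vy$ and $\vz$ differ in one coordinate, Lemma~\ref{lem:sample} gives
\[
\E[X_i]\le g(\vx)/n\le(1-\varepsilon)\E[Y_i].
\]
Suppose that the algorithm stops with this ending after $t$ samples.
Then $\sum_{i\le t}X_i=\Phi$, which is at least $\Lambda$ by the stopping rule and at least
$\sum_{i\le t}Y_i$ by Lemma~\ref{lem:greedy}.
By Lemma~\ref{lem:race}, this has probability at most $e^{-\varepsilon^2\Lambda/5}=e^{-4M}n^{-\ell}$.
A union bound over the endings finishes this part, because
$(1-\varepsilon)r=1-\varepsilon-(1-\varepsilon^2)/e\ge1-1/e-\varepsilon$.

{\em Running time.}
Let $\tau$ be the first time at which $\vx^*$ has covered $\lceil\Lambda/r\rceil$ samples, and let $C$ be the
total cost of the first $\tau$ samples.
As a sum of geometric variables, $\tau$ has mean $\lceil\Lambda/r\rceil\, n/\OPT$.
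A round with $B\ge C$ has at least $\tau$ samples, so it stops by Lemma~\ref{lem:greedy}.
Thus the algorithm terminates almost surely, and its last round has $B\le\max(\Lambda W,2C)$.
By Lemma~\ref{lem:time}, the total time is $O(\Lambda W+C)$.
Wald's identity, Lemma~\ref{lem:sample} and the assumption on $\OPT$ give
\[
\E[C]=\frac{\lceil\Lambda/r\rceil\, n}{\OPT}\sum_{v\in V}c_v\,\frac{\sigma(\{v\})}{n}\le\lceil\Lambda/r\rceil\,W .
\]
So the expected time is $O(\Lambda W)$, which is~\eqref{eq:vsn}.
Bound~\eqref{eq:prr} follows from $\log K\sum_v|S_v|\le Kn\max_v|S_v|$.
\qed
\end{proof}

Bounds~\eqref{eq:prr} and~\eqref{eq:vsn} are those stated for {\IMMPRR} and {\IMMVSN} in Theorems~1 and~3
of~\cite{CWY18}, respectively.
The hypothesis on $\OPT$ is the one made there, and here too it is needed only for the running time.
The concavity of the functions $q_{v,j}$ is used once, to justify cutting the last jump short.

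\section{Conclusion and Future Work}

The guarantee for scalable LIM follows from a greedy inequality that holds on every collection of samples,
one supermartingale for each poor outcome, and Wald's identity.
The optimum enters the argument as an opponent in a race, so its value never has to be estimated.

We have not tuned constants or run experiments.
In particular, the first round of {\Race} already spends the full time bound, up to a constant factor,
so a practical version would start from a smaller $B$.
The approximation proof allows any schedule of rounds.
It would also be interesting to know whether the race can shorten the budget-independent analyses
of~\cite{Seddighin26,Zhang26}, and whether their running times can be reached for LIM.

\begin{thebibliography}{10}

\bibitem{AGT12}
Alon, N., Gamzu, I., Tennenholtz, M.: Optimizing budget allocation among channels and influencers. In: WWW (2012)

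\bibitem{BBCL14}
Borgs, C., Brautbar, M., Chayes, J., Lucier, B.: Maximizing social influence in nearly optimal time. In: SODA. pp. 946--957 (2014)

\bibitem{Chen18}
Chen, W.: An issue in the martingale analysis of the influence maximization algorithm IMM. In: CSoNet (2018), arXiv:1808.09363

\bibitem{CWY18}
Chen, W., Wu, R., Yu, Z.: Scalable lattice influence maximization. arXiv:1802.04555 (2018)

\bibitem{CZZ19}
Chen, W., Zhang, W., Zhao, H.: Gradient method for continuous influence maximization with budget-saving considerations. arXiv:1911.09100 (2019)

\bibitem{DKLR00}
Dagum, P., Karp, R., Luby, M., Ross, S.: An optimal algorithm for Monte Carlo estimation. SIAM Journal on Computing 29(5), 1484--1496 (2000)

\bibitem{Durrett19}
Durrett, R.: Probability: Theory and Examples. Cambridge University Press, 5th edn. (2019)

\bibitem{HRMS20}
Howard, S.R., Ramdas, A., McAuliffe, J., Sekhon, J.: Time-uniform Chernoff bounds via nonnegative supermartingales. Probability Surveys 17, 257--317 (2020)

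\bibitem{KKT15}
Kempe, D., Kleinberg, J.M., Tardos, {\'E}.: Maximizing the spread of influence through a social network. Theory of Computing 11(4), 105--147 (2015)

\bibitem{KMN99}
Khuller, S., Moss, A., Naor, J.: The budgeted maximum coverage problem. Information Processing Letters 70(1), 39--45 (1999)

\bibitem{NWF78}
Nemhauser, G.L., Wolsey, L.A., Fisher, M.L.: An analysis of approximations for maximizing submodular set functions I. Mathematical Programming 14(1), 265--294 (1978)

\bibitem{NDT16}
Nguyen, H.T., Dinh, T.N., Thai, M.T.: Cost-aware targeted viral marketing in billion-scale networks. In: INFOCOM (2016)

\bibitem{NTD16}
Nguyen, H.T., Thai, M.T., Dinh, T.N.: Stop-and-stare: Optimal sampling algorithms for viral marketing in billion-scale networks. In: SIGMOD. pp. 695--710 (2016)

\bibitem{Seddighin26}
Seddighin, S.: Maximizing social influence in almost linear time. arXiv:2609.36236 (2026)

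\bibitem{SKIK14}
Soma, T., Kakimura, N., Inaba, K., Kawarabayashi, K.: Optimal budget allocation: Theoretical guarantee and efficient algorithm. In: ICML. pp. 351--359 (2014)

\bibitem{TTXY18}
Tang, J., Tang, X., Xiao, X., Yuan, J.: Online processing algorithms for influence maximization. In: SIGMOD. pp. 991--1005 (2018)

\bibitem{TSX15}
Tang, Y., Shi, Y., Xiao, X.: Influence maximization in near-linear time: a martingale approach. In: SIGMOD. pp. 1539--1554 (2015)

\bibitem{TXS14}
Tang, Y., Xiao, X., Shi, Y.: Influence maximization: near-optimal time complexity meets practical efficiency. In: SIGMOD (2014)

\bibitem{Wald47}
Wald, A.: Sequential Analysis. Wiley (1947)

\bibitem{Wolsey82}
Wolsey, L.A.: Maximising real-valued submodular functions: Primal and dual heuristics for location problems. Mathematics of Operations Research 7(3), 410--425 (1982)

\bibitem{Zhang26}
Zhang, Z.: Budget-independent influence maximization in nearly linear time. arXiv:2609.23604 (2026)

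\end{thebibliography}

\clearpage
\appendix
\section*{Appendix}

\section{A Proof for {\IMMPRR} with Its Original Constants}
\label{app:prr}

This appendix proves Theorem~1 of~\cite{CWY18} for the algorithm given there.
Its constants are tuned to the division of the error in~\cite{TSX15}, so we keep that division.
Ville's inequality removes the case analysis over rounds and the repair of~\cite{Chen18},
and Wald's identity again bounds the number of samples.

\vspace{2mm}
\noindent{\bf The Algorithm.\ \ }
Let $n\ge2$, $\rho=1-1/e$, $\varepsilon'=\sqrt2\,\varepsilon$ and $\ell'=\ell+\gamma+\ln2/\ln n$.
Here $\gamma\ge0$ is the correction from~\cite{Chen18}, whose value will not matter.
Let $\alpha=\sqrt{\ell'\ln n+\ln2}$, $\beta=\sqrt{\rho(M+\alpha^2)}$ and
\[
\lambda'=\frac{(2+\frac23\varepsilon')(M+\ell'\ln n+\ln\log_2n)\,n}{\varepsilon'^2},
\qquad
\lambda^*=\frac{2n(\rho\alpha+\beta)^2}{\varepsilon^2}.
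\]
For i.i.d.\ RR sets $R_1,R_2,\ldots$, put $f_i(\vx)=1-\prod_jP_{R_i,j}(x_j)$ and $H_t=\sum_{i\le t}f_i$.
By~\eqref{eq:product}, $\E[f_i(\vx)]=g(\vx)/n$.
Let $\vx_t$ be the result of $K$ greedy unit steps on $H_t$, starting from $\mathbf 0$.

In round $s=1,\ldots,\lfloor\log_2n\rfloor$, {\IMMPRR} sets $y_s=n/2^s$ and uses the first
$t_s=\lfloor\lambda'/y_s\rfloor+1$ sets.
If the number $nH_{t_s}(\vx_{t_s})/((1+\varepsilon')t_s)$ is at least $y_s$, it calls this number $\LB$ and
leaves the loop.
If no round passes the test, then $\LB=1$.
It returns $\vx_\theta$, where $\theta$ is the larger of the last $t_s$ and $\lfloor\lambda^*/\LB\rfloor+1$.

\vspace{2mm}
\noindent{\bf The Analysis.\ \ }
We use the Chernoff bounds in their known time-uniform form (cf.~\cite{HRMS20}).

\begin{lemma}\label{lem:chernoff}
Let $N_t=X_1+\cdots+X_t$ for i.i.d.\ $X_i\in[0,1]$, and let $\mu,\eta,D>0$.
\begin{enumerate}
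\item[(i)] If $\E[X_i]\le\mu$, then
$\Pr\{\exists t: N_t\ge(1+\eta)\max(\mu t,D)\}\le\exp(-\eta^2D/(2+\frac23\eta))$.
\item[(ii)] If $\E[X_i]=\mu$ and $\eta<1$, then
$\Pr\{\exists t\ge D/\mu: N_t\le(1-\eta)\mu t\}\le\exp(-\eta^2D/2)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Take $z=1+\eta$ in (i) and $z=1-\eta$ in (ii).
Since $\E[z^{X_i}]\le1+(z-1)\mu\le e^{(z-1)\mu}$, the process $Z_t=z^{N_t}e^{-(z-1)\mu t}$ is a supermartingale.
At a time $t$ as in either statement, $\ln Z_t\ge\max(\mu t,D)(z\ln z-z+1)$.
The last factor is at least $\eta^2/(2+\frac23\eta)$ in (i) and at least $\eta^2/2$ in (ii).
Apply Ville's inequality.
\qed
\end{proof}

\begin{theorem}\label{thm:prr}
Assume independent strategy activation, and let $\gamma\ge0$.
With probability at least $1-1/n^\ell$, the output of {\IMMPRR} is $(1-1/e-\varepsilon)$-approximate.
If $\OPT\ge\max_v\sigma(\{v\})$, then its expected running time is given by~\eqref{eq:prr} with
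$\ell+\gamma+1$ in place of $\ell$.
\end{theorem}

The time bound of~\cite{CWY18} treats $\gamma$ as a constant and absorbs such terms into $\ell$,
so this is the statement made there.
Since $\gamma=0$ is allowed, the correction is in fact unnecessary.

\begin{proof}
Let $p=\OPT/n$.
The gain of $f_i$ from a unit step in coordinate $j$ is
\[
\bigl(P_{R_i,j}(x_j)-P_{R_i,j}(x_j+1)\bigr)\prod_{j'\ne j}P_{R_i,j'}(x_{j'}),
\]
which is nonnegative and nonincreasing in $\vx$ by the proof of Lemma~\ref{lem:sample}.
At most $K$ unit steps lead from $\vx$ to the coordinatewise maximum of $\vx$ and $\vx^*$.
So, as in~\cite{NWF78}, each greedy step closes at least a $1/K$ fraction of the gap to $H_t(\vx^*)$, and
\begin{equation}\label{eq:unit}
H_t(\vx_t)\ge\rho H_t(\vx^*)\qquad\text{for all }t.
\end{equation}
Call the mixes with $|\vx|=K$ {\em candidates}.
There are $\prod_{i=1}^{d-1}(1+K/i)$ of them.
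This is at most $d^K$, and for $K\ge2$ it is at most $(K+1)K^{d-2}\le K^d$.
So there are at most $e^M$ candidates.

{\em Approximation.}
We may assume $\varepsilon<\rho$.
If round $s$ sets $\LB>\OPT$, then with $t=t_s$,
\[
H_t(\vx_t)=(1+\varepsilon')\,t\cdot\LB/n\ge(1+\varepsilon')\max(pt,\lambda'/n).
\]
By Lemma~\ref{lem:chernoff}(i), the probability that any candidate ever satisfies this inequality is at
most $n^{-\ell'}$.
Outside this event, $\LB\le\max(\OPT,1)$.

In LIM the optimum can be less than $1$, so we rescale by $\omega=\min(\OPT,1)$.
For feasible $\vx$ we have $f_i(\vx)\le\sum_vh_v(\vx)\le g(\vx)\le\OPT$, and hence $f_i(\vx)/\omega\in[0,1]$.
With $p'=p/\omega$ and $A=\lambda^*/n$, the bound on $\LB$ gives $\theta\ge A/p'$.

Write $\varepsilon=\rho\varepsilon_1+\varepsilon_2$, where
$\varepsilon_1=\varepsilon\alpha/(\rho\alpha+\beta)$ and $\varepsilon_2=\varepsilon\beta/(\rho\alpha+\beta)$.
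We claim that, except with probability $2e^{-\alpha^2}=n^{-\ell'}$, every $t\ge A/p'$ and every candidate
$\vx$ with $g(\vx)<(\rho-\varepsilon)\OPT$ satisfy
\begin{equation}\label{eq:separate}
H_t(\vx)/\omega\;<\;\rho(1-\varepsilon_1)p't\;<\;\rho H_t(\vx^*)/\omega .
\end{equation}
By Lemma~\ref{lem:chernoff}(ii), the right inequality fails with probability at most
$e^{-\varepsilon_1^2A/2}=e^{-\alpha^2}$.
For the left one, apply Lemma~\ref{lem:chernoff}(i) with $\mu=(\rho-\varepsilon)p'$, $D=(\rho-\varepsilon)A$
and $\eta=\varepsilon_2/(\rho-\varepsilon)$.
The exponent is
\[
\frac{\varepsilon_2^2A}{2(\rho-\varepsilon)+\frac23\varepsilon_2}\ge\frac{\varepsilon_2^2A}{2\rho}=M+\alpha^2,
\]
and a union bound over the candidates proves the claim.
By~\eqref{eq:unit} and~\eqref{eq:separate}, no such candidate equals $\vx_\theta$.
The total failure probability is at most $2n^{-\ell'}\le n^{-\ell}$.

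{\em Running time.}
Let $Q=2(1+\varepsilon')\lambda'/(\rho n)$, and let $\tau$ be the first $t$ with $H_t(\vx^*)\ge Q$.
Wald's identity gives $p\,\E[\tau]\le Q+1$.
Since $t_sy_s\le2\lambda'$, a round with $t_s\ge\tau$ passes the test by~\eqref{eq:unit}.
Let $w_i=\sum_{v\in R_i}(1+\deg(v))$.
By Lemma~\ref{lem:sample} and the assumption on $\OPT$, we have $\E[w_i]\le(n+m)p$.

If round $s\ge2$ is reached, then $H_{t_{s-1}}(\vx^*)<Q$.
This stays true when the term of $R_i$, if present, is left out.
The resulting event is independent of $R_i$ and has probability at most
$\Pr\{\tau\ge t_{s-1}\}\le\Pr\{2\tau\ge t_s\}$. Therefore
\[
\E\bigl[w_i\,\I\{\text{round $s$ is reached}\}\bigr]\le(n+m)\,p\,\Pr\{2\tau\ge t_s\}.
\]
This also holds for $s=1$, because $t_1\le Q\le\tau$.

Round $s$, together with the final greedy call if $s$ is the last round, uses only the first $O(t_s)$ sets,
since in the latter case $\LB\ge y_s/2$ and $\lambda^*=O(\lambda')$.
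The $t_s$ grow geometrically, so the expected sum of the $w_i$ over all greedy calls is
\[
O\Bigl((n+m)\,p\sum_st_s\Pr\{2\tau\ge t_s\}\Bigr)=O\bigl((n+m)\,p\,\E[\tau]\bigr)=O\bigl((n+m)Q\bigr).
\]
Each greedy step makes a constant number of passes over the $d\le n\max_v|S_v|$ strategies, the sets $R_i$,
and the triples $(i,v,j)$ with $v\in R_i$ and $j\in S_v$.
A call on $t$ sets therefore takes $O(K\max_v|S_v|\cdot(n+\sum_{i\le t}w_i))$ time, including their generation.
There are $O(\log n)$ calls, and the bound follows.
\qed
\end{proof}

\section{An Instance on Which {\IMMVSN} Fails}
\label{app:vsn}

{\IMMVSN} creates $K$ virtual nodes for each strategy.
In our notation, an RR set contains the $i$-th virtual node of strategy $j$ if
$q_{v,j}(i-1)<U_{v,j}\le q_{v,j}(i)$ for some $v\in R$.
The algorithm runs {\IMM} to pick $K$ virtual nodes and gives each strategy one unit for each of its picked nodes.
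It sets the number of RR sets for a union bound over $e^M$ solutions, on the grounds that the picked nodes
can be moved to the first positions of their strategies.
This move never lowers the true spread, but it can lower the number of sampled sets that are covered.
The greedy guarantee on the samples therefore does not transfer to the moved solution.

The following instance shows that the conclusion can fail as well.
Take $n=d=2$, no edges, $\varepsilon=0.1$, $\ell=1$ and a large $K$.
Both nodes are exposed to both strategies.
The useful strategy has $q_{v,j}(i)=i/K$ and the other has $q_{v,j}=0$.
Then $\OPT=2$, and a mix that gives $u$ units to the useful strategy has ratio $u/K$.
Since $M=2\ln K$, the algorithm draws only $O(\log K)$ RR sets.
After $O(\log K)$ picks they are all covered, and every remaining marginal gain is zero.

No tie-breaking rule is prescribed in~\cite{CWY18}.
Suppose that ties are broken by any fixed order of the $2K$ virtual nodes, and let the useful strategy be one
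that owns at most half of the first $K$ nodes in this order.
All picks with zero gain lie among these $K$ nodes, so $u\le K/2+O(\log K)$.
For large $K$, the ratio is below $1-1/e-\varepsilon\approx0.532$ in every run.

The example concerns only the term $d\ln K$ in $M$.
The union bound becomes valid if $M$ is replaced by $\ln\binom{dK}{K}$, but this weakens the time bound
when $K$ is much larger than $d$.
{\JGreedy} has at most $e^{4M}$ endings for every $K$, which is why Theorem~\ref{thm:main} attains~\eqref{eq:vsn}
as claimed in~\cite{CWY18}.

\end{document}
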